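# Heavy Nodes in a Small Neighborhood of a General Graph: An $n^{1/4+\varepsilon}$-Approximation for Small Set Vertex Expansion

Claude

*Autonomous unpublished manuscript*

**Abstract**—Given an undirected graph with $n$ nodes and an integer $k$, the Small Set Vertex Expansion problem asks for a set of at most $k$ nodes with the fewest outside neighbors per node. The best published algorithm we know of for general $k$ has ratio $\tilde O(\sqrt n)$ and may exceed the size bound. For every fixed $\varepsilon>0$, we give a randomized polynomial-time $O(n^{1/4+\varepsilon})$-approximation that respects the bound. The exponent $1/4$ is optimal under the Hypergraph Dense versus Random conjecture. We obtain the same exponent for the extensions of Heavy Nodes in a Small Neighborhood and of minimum $k$ union to arbitrary undirected graphs. There, weights are integers given in unary, weighted nodes cannot be cut, and $n$ counts the weighted nodes. The main tool is an algorithm for a robust form of minimum $k$ union in which neighborhoods are seen only through flows. For directed graphs with unit weights, we approximate the extension of minimum $k$ union within $O(n^{1/3}\log n)$.

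**Index Terms**—Minimum $k$ union, small set vertex expansion, vertex separators, approximation algorithms.

## I. INTRODUCTION

The minimum $k$ union problem [2], [3] asks for $k$ nodes on one side of a bipartite graph that have as few neighbors as possible. Li et al. [1] studied a weighted ratio version without the size constraint, called *Heavy Nodes in a Small Neighborhood* (HNSN). They solved it exactly and used it to detect money laundering. They also asked for an understanding of such problems on general and temporal graphs, where money can pass through many intermediaries.

In a general graph $\mathcal G(V,E)$, let $N(S)$ be the set of nodes outside $S$ that are adjacent to $S$, and let $N[S]=S\cup N(S)$. Since $N(V)=\emptyset$, the size of $S$ must now be bounded. The unweighted question is the following known problem [2], [4].

**Problem 1 (Small Set Vertex Expansion, SSVE):** Given an undirected graph with $n$ nodes and an integer $k$, find $S$ with $1\le |S|\le k$ that minimizes $|N(S)|/|S|$.

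In the weighted problems, each node has a positive rational or infinite *cost* $c(v)$ and an integer *weight* $w(v)\ge0$, given in unary. Nodes of positive weight are *terminals*. We write $n$ for their number and $W$ for $w(V)$.

**Problem 2 (General HNSN, GHNSN):** Given an undirected graph whose terminals have infinite cost, and an integer $k$, find $S$ with $0<w(S)\le k$ that maximizes $w(S)/c(N(S))$.

**Problem 3 ($k$-Separation):** Given a graph whose terminals have infinite cost, a root $t$ of infinite cost, and an integer $k$, find a cheapest node set whose removal leaves terminals of total weight at least $k$ with no path to $t$.

Take a bipartite graph, and join a root to all nodes of its unweighted side. Then Problem 3 with unit weights and costs is minimum $k$ union. Problem 2 is HNSN if $k$ is the weight of the other side and the root has weight $k+1$.

*Example 1:* Three terminals of weight 1 are each adjacent to two private intermediaries. All six intermediaries are adjacent to a node $x$, which is adjacent to a terminal of weight 4. Non-terminals have cost 1, and $k=3$. The three light terminals alone have ratio $3/6$. Together with the intermediaries they have ratio $3/1$, which is optimal.

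In the setting of [1], $x$ is an account through which three suspicious accounts are linked to the rest of the network. In general, such a bottleneck can lie at a different depth along every path.

*Contributions:* Below, $\varepsilon>0$ is any fixed constant, and $\tilde O$ hides factors polylogarithmic in $|V|+W$.

1. We give a randomized polynomial-time $O(n^{1/4+\varepsilon})$-approximation for SSVE (Theorem 3). Chlamtáč, Dinitz, and Makarychev [2] reached this exponent for the bipartite problem. For general graphs they obtained $\tilde O(\sqrt n)$, with sets of size up to $(1+\varepsilon)k$.
2. We give randomized polynomial-time $\tilde O(n^{1/4+\varepsilon})$-approximations for GHNSN and undirected $k$-Separation (Theorem 2), and for small set expansion in hypergraphs of any rank (Corollary 1).
3. We show that the hardness result of [2] transfers to Problems 1–3. Thus the exponent $1/4$ is optimal for them under the Hypergraph Dense versus Random conjecture (Theorem 4).
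4. We give an $O(n^{1/3}\log n)$-approximation for directed $k$-Separation with unit weights (Theorem 5). It also covers temporal graphs in which transactions are removed.

*Organization:* Section II presents our main tool, the Shrink algorithm. Section III presents a graph decomposition, and Section IV combines the two. Section V derives the results for undirected graphs, and Section VI treats directed and temporal graphs. Section VII discusses related work, and Section VIII concludes.

## II. Shrink ALGORITHM

For a vector $z$ and a set $A$, we write $z(A)=\sum_{a\in A}z(a)$. Maxima and minima of vectors are coordinatewise.

**Definition 1 (Routing system):** A routing system has a set $I$ of $m$ *items* and a set $X$ of *elements* with finite capacities $\kappa(x)>0$. For each $Q\subseteq X$, some item sets are called *$Q$-cheap*. A disjoint union of $Q$-cheap sets is $Q$-cheap, and a $Q$-cheap set remains cheap when $Q$ grows. For $F\subseteq I$, a procedure $\mathrm{Route}(F,Q)$ returns either

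- a nonempty $Q$-cheap subset of $F$, or
- a *routing*: probability vectors $z_i$ on $X\setminus Q$, for $i\in F$, with $\sum_{i\in F}z_i\le\kappa$.

Given an integer $K\ge1$, a *certificate* is a pair $(R,Q)$ such that $R$ is $Q$-cheap, $1\le|R|\le2K$, and $\kappa(Q)\le|R|$.

Fix an integer $J\ge1$, and let $\alpha=2^{J+10}m^{1/4+1/J}$. Throughout this section we assume that there are unknown sets $H\subseteq I$ and $T\subseteq X$ with

$$|H|=K,\qquad \kappa(T)\le K/\alpha,\qquad z_i(T)\ge 3/4\ \text{ whenever Route returns } z_i \text{ for an } i\in H.\tag{1}$$

Our goal is to find a certificate. If a call $\mathrm{Route}(F,\emptyset)$ with $|F|\le K$ returns a cheap set, we have one and stop. If it returns a routing, then (1) gives

$$|F\cap H|\le 4K/(3\alpha).\tag{2}$$

It therefore suffices to produce a small set with many items of $H$. For a nonzero $\theta\in[0,1]^I$, a set $H'\subseteq H$, and $u\in[0,1]$, we measure progress by

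$$\Phi_u(\theta,H')=\theta(H')/\theta(I)^u .$$

We identify sets with their indicator vectors. The *level sets* of $\theta$ are the nonempty sets $F_\tau=\{i:\theta(i)>\tau\}$ with $\tau\in[0,1]$. There are at most $m$ of them.

**Lemma 1:** If $u>0$, some level set $F$ of $\theta$ has $\Phi_u(F,H')\ge\Phi_u(\theta,H')$.

*Proof:* We have $\int_0^1|F_\tau\cap H'|\,d\tau=\theta(H')$. By concavity, $\int_0^1|F_\tau|^u\,d\tau\le\theta(I)^u$. ∎

Shrink (Algorithm 1) replaces a set by subsets of size at most $K$, without losing $\Phi_u$. For $u=1$, singletons do this. For $u=0$, it would recover all of $H$. We move from $u=1$ to $u=0$ in $J$ steps. Each step is paid for by Boost (Algorithm 2), which raises $\Phi_u$ by a factor $m^{1/J}$.

**Algorithm 1: Shrink$(j,F)$**

1. If $|F|\le K$, return $\{F\}$.
2. If $j=J$, return all singletons of $F$.
3. Return the union of the families Shrink$(j+1,F_1)$, over all level sets $F_1$ of all vectors returned by Boost$(j+1,F)$.

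An item has no fixed neighborhood, since its vector $z_i$ may change from call to call. Boost therefore learns a profile $b_i$ for each item. It enlarges $b_i$ whenever half of a returned vector is new.

**Algorithm 2: Boost$(j,F)$**, with $u=j/J$ and $M=|F|>K$.

1. If $K\le m^u$, split $F$ into $\lceil M/K\rceil$ parts of size at most $K$. Call Route on each part with $Q=\emptyset$, set $b_i=z_i$, and go to Step 6.
2. Set $\sigma=K/m^u$, $D=2M/m^u$, $R=\emptyset$, and $b_i=0$ for all $i\in F$. Item $i$ is *saturated* if $b_i(X)\ge\sigma$. At all times, let $Q=\{x:\sum_i b_i(x)\ge D\kappa(x)\}$. Compute $\mathcal F=$ Shrink$(j,F)$.
3. Make passes over $\mathcal F$ until a pass changes nothing. For each $F'\in\mathcal F$, call $\mathrm{Route}(F'\setminus R,Q)$.
   - If it returns a cheap set, add that set to $R$. If now $|R|\ge K$, stop with $(R,Q)$.
   - Otherwise, set $b_i\leftarrow\max(b_i,z_i)$ for every unsaturated $i\in F'\setminus R$ for which this raises $b_i(X)$ by at least $1/2$.
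4. Call $\mathrm{Route}(R,\emptyset)$.
5. For each $F'\in\mathcal F$, let $z^{F'}$ be its routing in the last pass and $y^{F'}=\sum_{i\in F'\setminus R}z_i^{F'}$. Output the vector
$$\theta^{F'}(i)=\min\Big\{1,\sum_{x}y^{F'}(x)\,b_i(x)/\kappa(x)\Big\},\qquad i\in F.$$
6. For each $x\in X$, output the vector $\theta^x(i)=b_i(x)/\kappa(x)$, $i\in F$.

All output vectors are zero outside $F$. They have entries in $[0,1]$, because $b_i\le\kappa$.

**Lemma 2:** During Step 3:

- (a) $\sum_i b_i\le2D\kappa$ and $\kappa(Q)\le K$;
- (b) $b_i(T)\ge b_i(X)/2$ for every $i\in H\cap F$;
- (c) if the algorithm stops with $(R,Q)$, this pair is a certificate.

*Proof:* (a) Here $\sigma>1$ and $D>1$. One call raises $\sum_i b_i(x)$ by at most $\kappa(x)$, and only if $x\notin Q$. This gives the first bound. Also $b_i(X)\le\sigma+1\le2\sigma$, so $\kappa(Q)\le2\sigma M/D=K$.

(b) Every increment of $b_i$ has mass at least $1/2$ and is bounded by $z_i$. By (1), its mass outside $T$ is at most $1/4$.

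(c) The set $Q$ only grows, so $R$ is $Q$-cheap. The last addition had at most $K$ items, so $\kappa(Q)\le K\le|R|\le2K$. ∎

Let $\mathcal P(j)$ be the following statement, where $u=j/J$.

> If Shrink$(j,F)$ finishes without finding a certificate, then for every $H'\subseteq H\cap F$ with $|H'|\ge2^{-j}K(|F|/m)^u$, it returns a set $F'$ with $\Phi_u(F',H')\ge\Phi_u(F,H')$.

**Lemma 3 (Boosting):** Let $j\ge1$ and $u=j/J$, and assume $\mathcal P(j)$. Let $M=|F|>K$, and let $H'\subseteq H\cap F$ have size

$$s\ge2^{1-j}K(M/m)^u.\tag{3}$$

Then Boost$(j,F)$ finds a certificate or outputs a nonzero $\theta$ with $\Phi_u(\theta,H')\ge m^{1/J}\Phi_u(F,H')$.

*Proof:* Suppose that no certificate is found. Put $\Phi=s/M^u$ and $g=\alpha/m^{u(1-u)}$. Since $u(1-u)\le1/4$,

$$g\ge2^{J+10}m^{1/J}.\tag{4}$$

Moreover, $\sum_{x\in T}\kappa(x)\theta^x(H')=\sum_{i\in H'}b_i(T)$. If this sum is positive, then by (1) some $x\in T$ satisfies

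$$\theta^x(H')\ge\frac{\alpha}{K}\sum_{i\in H'}b_i(T).\tag{5}$$

*Case I: $K\le m^u$.* By (5), some $x$ has $\theta^x(H')\ge3s\alpha/(4K)$. Each part contributes at most 1 to $\theta^x(I)$, so $\theta^x(I)\le2M/K$. Thus

$$\Phi_u(\theta^x,H')\ge\frac{3\alpha\Phi}{8K^{1-u}}\ge\frac38\,g\Phi .$$

*Case II: $K>m^u$, and at least $s/4$ items of $H'$ end up saturated.* By Lemma 2(b) and (5), some $x$ has $\theta^x(H')\ge s\sigma\alpha/(8K)=s\alpha/(8m^u)$. By Lemma 2(a), $\theta^x(I)\le4M/m^u$. Thus $\Phi_u(\theta^x,H')\ge g\Phi/32$.

*Case III: $K>m^u$, and fewer than $s/4$ items of $H'$ end up saturated.* Since $M>m^u$, (3) and (4) give $s\ge2^{-J}gK/\alpha\ge2^{10}K/\alpha$. By Step 4 and (2), $|R\cap H|\le s/8$. Hence the set $H''$ of unsaturated items of $H'\setminus R$ has more than $5s/8$ items.

We cover part of $H''$ by members of $\mathcal F$. While at least $s/2$ items of $H''$ are uncovered, (3) lets us apply $\mathcal P(j)$ to them. This yields a set $F_r\in\mathcal F$ whose newly covered items form a set $P_r$ with $|P_r|\ge(\Phi/2)|F_r|^u$. At the end, the disjoint union $P=\bigcup_rP_r$ satisfies

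$$|P|\ge s/8,\qquad \sum_r|F_r|^u\le2|P|/\Phi.\tag{6}$$

For $i\in P_r$, let $a_i=\min(z_i^{F_r},b_i)$. Item $i$ is unsaturated and was not updated in the last pass, so $a_i(X)>1/2$. By (1), $a_i(T)\ge1/4$. Let $a=\sum_{i\in P}a_i$. Then $a(T)\ge|P|/4$ and $a\le\sum_ry^{F_r}$.

Consider any $r$ and any $i\in P$. Since $y^{F_r}\le\kappa$, we have $\sum_xy^{F_r}(x)a_i(x)/\kappa(x)\le a_i(X)\le1$. Since also $a_i\le b_i$, this sum is at most $\theta^{F_r}(i)$. Summing over $r$ and $i$, and applying the Cauchy–Schwarz inequality, we get

$$\sum_r\theta^{F_r}(H')\ge\sum_{x\in T}\frac{a(x)^2}{\kappa(x)}\ge\frac{a(T)^2}{\kappa(T)}\ge\frac{|P|^2\alpha}{16K}.\tag{7}$$

By Lemma 2(a), $\theta^{F_r}(I)\le2D|F_r|$. With (6), this gives

$$\sum_r\theta^{F_r}(I)^u\le\frac{4M^u}{m^{u^2}}\cdot\frac{2|P|}{\Phi}.\tag{8}$$

We divide (7) by (8), and then use (6) and (3). Some nonzero $\theta^{F_r}$ has

$$\Phi_u(\theta^{F_r},H')\ge\frac{s\,\alpha\,m^{u^2}}{2^{10}KM^u}\,\Phi\ge2^{-J-10}g\Phi .$$

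In all three cases, (4) completes the proof. ∎

**Theorem 1:** Under assumption (1), a certificate can be found with $(m+|X|+1)^{2^{O(J)}}$ arithmetic operations and calls to Route.

*Proof:* We first prove $\mathcal P(j)$ for $j=J,\dots,0$. It is trivial for sets with $|F|\le K$. For $j=J$, a singleton in $H'$ has $\Phi_1=1$, the largest possible value.

Assume $\mathcal P(j)$ and let $u=j/J$. Let $F$ and $H'$ satisfy the hypothesis of $\mathcal P(j-1)$, with $|F|>K$. Since $|F|\le m$, they satisfy (3). By Lemmas 3 and 1, one of the level sets $F_1$ in Shrink$(j-1,F)$ has

$$\Phi_u(F_1,H')\ge m^{1/J}\Phi_u(F,H')\ge2^{-j}K/m^u.$$

So $\mathcal P(j)$ applies to $F_1$ and $H'\cap F_1$. It gives a returned set $F_2$ with

$$\Phi_{u-1/J}(F_2,H')\ge\Phi_u(F_2,H')\ge m^{1/J}\Phi_u(F,H')\ge\Phi_{u-1/J}(F,H').$$

This proves $\mathcal P(j-1)$.

The algorithm runs Shrink$(0,I)$ and calls $\mathrm{Route}(F,\emptyset)$ on every returned set $F$. Suppose that it finds no certificate. By $\mathcal P(0)$ with $H'=H$, some returned set has $|F\cap H|=K$. All returned sets have size at most $K$, so this contradicts (2).

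Let $f_j$ be the largest size of a family returned by Shrink$(j,\cdot)$. Then $f_J\le m$ and $f_{j-1}\le(|X|+f_j)\,m\,f_j$. Step 3 makes $O(m^2)$ passes, because each item is updated at most $2\sigma+1$ times and enters $R$ at most once. The stated bound follows. ∎

## III. SplitMerge ALGORITHM

We next construct a node set $X$ that will supply the elements. The components of $\mathcal G-X$ will supply the items. We need two properties of any set $S$ with a cheap neighborhood. First, $S$ should consist mostly of nearly whole components. Second, $X\cap N[S]$ should be cheap.

A *vertex cut* is a partition $(C_1,Y,C_2)$ of the nodes of a graph with no edge between $C_1$ and $C_2$. Its *sparsity* is $c(Y)/\min\{w(C_1\cup Y),w(C_2\cup Y)\}$, taken to be infinite if the denominator is zero.

**Fact 1 ([6], see also [7]):** For an undirected graph with node costs and node weights, a vertex cut whose sparsity is within a factor $\rho=O(\log|V|)$ of the minimum can be found in randomized polynomial time.

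The result in [6] uses the product of the two weights, which changes the approximation factor by at most 2. We assume that all calls succeed, which holds with high probability after repetition. This is our only use of randomness.

Given $\lambda>0$, set

$$\ell=\lfloor\log_2W\rfloor+1,\qquad\mu=320\rho\lambda,\qquad L=6400\rho\ell .$$

We call $\lambda$ *admissible* if $c(v)\ge L\lambda\,w(v)=20\mu\ell\,w(v)$ for every node $v$. When terminals have infinite cost, every $\lambda$ is admissible.

**Algorithm 3: SplitMerge$(\mathcal G,\lambda)$.** Start with $X=\emptyset$, and repeat the following moves until neither applies.

- *Split:* Apply Fact 1 to each component of $\mathcal G-X$. If it returns a cut $(C_1,Y,C_2)$ of sparsity at most $\mu/4$, add $Y$ to $X$.
- *Merge:* If some $Z\subseteq V$ has $c(X\cap Z)\ge c(N(Z))+\mu\ell\,w(Z)+\mu/2$, replace $X$ by $(X\setminus Z)\cup N(Z)$.

When applying Fact 1, we replace infinite costs by $\mu W$. A Merge move is found by minimizing $c(N(Z))$ plus an additive function of $Z$. This is a minimum cut problem after splitting each node into an arc.

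**Lemma 4:** If $\lambda$ is admissible, SplitMerge makes at most $2W\ell$ moves, and $c(X)$ stays finite.

*Proof:* Let $h(x)=x\log_2x$, with $h(0)=0$. On nonnegative integers, $h$ is nondecreasing and $h(x+y)\ge h(x)+h(y)+\min\{x,y\}$. Consider

$$\Psi=c(X)+\mu\sum_Ch(w(C)),$$

where $C$ ranges over the components of $\mathcal G-X$. It is nonnegative and initially at most $\mu W\ell$. We show that each move lowers it by at least $\mu/2$.

For a Split move, let $q=\min\{w(C_1\cup Y),w(C_2\cup Y)\}\ge1$. Admissibility gives $w(Y)\le c(Y)/\mu\le q/4$. Hence $C_1$ and $C_2$ each weigh at least $3q/4$, and $\Psi$ falls by at least $3\mu q/4-\mu q/4\ge\mu/2$.

After a Merge move, each component lies inside $Z$ or inside an old component. The sum in $\Psi$ therefore grows by at most $\ell\,w(Z)$. Meanwhile $c(X)$ falls by at least $c(X\cap Z)-c(N(Z))\ge\mu\ell\,w(Z)+\mu/2$. ∎

Fix a set $S$ with $w(S)=k\ge1$ and $c(N(S))\le\lambda k$. Let $X$ be the output of SplitMerge and $T=X\cap N[S]$. A component $C$ of $\mathcal G-X$ is *good* if

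$$w(S\cap C)>0\quad\text{and}\quad c(N(S)\cap C)\le10\lambda\,w(S\cap C).$$

**Lemma 5:** If $\lambda$ is admissible, then:

- (a) $c(T)\le2\mu\ell k$;
- (b) good components contain at least $4k/5$ of the weight of $S$;
- (c) every good component $C$ has $w(C\setminus S)\le w(S\cap C)/8$.

*Proof:* (a) Merge does not apply to $Z=S$. Hence
$$c(T)\le c(X\cap S)+c(N(S))\le2\lambda k+\mu\ell k+\mu/2\le2\mu\ell k.$$

(b) By (a) and admissibility, $w(S\cap X)\le k/10$. The components that are not good contain at most $c(N(S))/(10\lambda)\le k/10$ of the weight of $S$.

(c) Split does not apply, so every vertex cut of $C$ has sparsity at least $\mu/(4\rho)=80\lambda$. For the cut $(S\cap C,\ N(S)\cap C,\ C\setminus N[S])$, this gives

$$80\lambda\min\{w(S\cap C),w(C\setminus S)\}\le c(N(S)\cap C)\le10\lambda\,w(S\cap C).$$

Since $w(S\cap C)>0$, the minimum must be $w(C\setminus S)$. ∎

## IV. FROM GRAPHS TO ROUTING SYSTEMS

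**Lemma 6:** For fixed $\varepsilon>0$, there are $\Gamma=\tilde O(n^{1/4+\varepsilon})$ and a randomized polynomial-time algorithm with the following property. Given an undirected graph with costs and weights, an integer $k\ge1$, and an admissible $\lambda$, it lists node sets. If some $S$ has $w(S)=k$ and $c(N(S))\le\lambda k$, then some listed $Z$ satisfies:

- (a) $0<w(Z)\le9k/8$ and $c(N(Z))\le\Gamma\lambda\,w(Z)$;
- (b) $w(Z)\le k$ or $w(Z\setminus S)\le k/8$.

*Proof:* Let $J=\lceil1/\varepsilon\rceil$, $\alpha_n=2^{J+10}n^{1/4+1/J}$, $\Lambda=16\mu\ell^2\alpha_n$, and $\Gamma=4\Lambda/\lambda$. We run SplitMerge. We then run the procedure of Case I for every component, and the procedure of Case II for every power of two $\omega\le k/(4\ell)$.

*Case I: some good component $C$ has $w(C)>k/(4\ell)$.* List a set $Z\subseteq C$ that minimizes $c(N(Z))-\Lambda w(Z)$, found by one minimum cut.

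We have $N(S\cap C)\subseteq N(S)\cup T$, which costs at most $3\mu\ell k$. By Lemma 5(c), $w(S\cap C)\ge2k/(9\ell)$. So the minimum is negative, which means $w(Z)>0$ and $c(N(Z))<\Lambda w(Z)$. Lemma 5(c) also gives $w(Z\setminus S)\le k/8$.

*Case II: all good components weigh at most $k/(4\ell)$.* By Lemma 5(b), for some power of two $\omega\le k/(4\ell)$, the good components with weight in $[\omega,2\omega)$ weigh at least $4k/(5\ell)$ in total. Their number is therefore at least

$$K=\lfloor k/(4\omega\ell)\rfloor\ge\max\{1,\ k/(8\omega\ell)\}.$$

Let $I$ consist of all components with weight in $[\omega,2\omega)$, so that $m\le n$. Let $H$ consist of $K$ good ones. Put $\kappa(v)=c(v)/(\Lambda\omega)$ for every node $v$. Lemma 5(a) gives $\kappa(T)\le K/\alpha_n$.

Call $R\subseteq I$ *$Q$-cheap* if it has a *witness*: a set $Z$ inside the union of its components with

$$w(Z)\ge\omega|R|/2,\qquad\kappa(N(Z)\setminus Q)\le|R|.\tag{9}$$

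Taking unions of witnesses gives the closure properties of Definition 1.

We implement $\mathrm{Route}(F,Q)$ by a maximum flow in the following network.

- Each node $v$ of a component in $F$ becomes an arc $v^-\to v^+$ of capacity $\kappa(v)$.
- Each $C\in F$ has a node $p_C$, with an arc of capacity 1 from the source. For each $v\in C$, there is an arc $p_C\to v^+$ of capacity $2w(v)/w(C)$.
- Each $x\in X$ has a node $x^-$, with an arc to the sink. Its capacity is $0$ if $x\in Q$ and $\kappa(x)$ otherwise.
- For each $v$ in a component of $F$ and each neighbor $v'$ of $v$, there is an arc $v^+\to v'^-$ of infinite capacity.

Suppose that the flow has value $|F|$. Let $z_C(x)$ be the flow that enters $x^-$ from $C$. Different components meet only at the nodes $x^-$, so these vectors form a routing.

Now let $C$ be good. A flow path from $p_C$ to an element outside $T$ either starts in $C\setminus S$ or crosses the arc of a node in $N(S)\cap C$. By Lemma 5(c) and the definition of a good component,

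$$z_C(X\setminus T)\le\frac{2w(C\setminus S)}{w(C)}+\kappa(N(S)\cap C)\le\frac29+\frac{20\lambda}{\Lambda}\le\frac14 .$$

Thus (1) holds.

Suppose instead that the flow has value less than $|F|$, and take a minimum cut. Let $R$ consist of the components $C$ with $p_C$ on the source side. Let $Z$ consist of the nodes $v$ of these components with $v^+$ on the source side. Every $v'\in N(Z)$ has $v'^-$ on the source side, and the arc leaving $v'^-$ is cut. Hence

$$|F\setminus R|+\sum_{C\in R}\frac{2w(C\setminus Z)}{w(C)}+\kappa(N(Z)\setminus Q)<|F|.$$

It follows that $R\ne\emptyset$, that $\kappa(N(Z)\setminus Q)<|R|$, and that $\sum_{C\in R}w(C\cap Z)/w(C)>|R|/2$. So (9) holds, and Route returns $R$ with the witness $Z$.

By Theorem 1 we find a certificate $(R,Q)$, and we list its witness $Z$. It satisfies $c(N(Z))\le2\Lambda\omega|R|\le4\Lambda\,w(Z)$ and $0<w(Z)\le4\omega K\le k$. ∎

## V. APPROXIMATION ALGORITHMS FOR UNDIRECTED GRAPHS

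We use two standard devices.

*Guessing.* Solutions of cost zero are found by a reachability computation, and infinite optimal cost needs no treatment. Otherwise, we try polynomially many powers of two for a value $\beta$ that is at least the cost of an optimal solution and at most twice that cost. We abandon a guess if a required set is not found, and we return the best feasible output.

*Accumulating.* Suppose that an integer deficit $d\le W$ is reduced repeatedly until it is nonpositive, and that reducing it by $x$ costs at most $B\min\{1,x/d\}$. Comparison with the harmonic series bounds the total cost by

$$B(1+\ln W).\tag{10}$$

**Theorem 2:** For fixed $\varepsilon>0$, GHNSN and undirected $k$-Separation, with weights in unary, have randomized polynomial-time $\tilde O(n^{1/4+\varepsilon})$-approximations.

*Proof:* Terminals have infinite cost. So every $\lambda$ is admissible, and every neighborhood of finite cost has weight zero.

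*GHNSN.* Let $S$ be optimal. Guess $k^*=w(S)$ and $\beta\ge c(N(S))$. Apply Lemma 6 with $k^*$ and $\lambda=\beta/k^*$, and try every listed set. Consider the set $Z$ promised by the lemma. If $w(Z)\le k^*$, we are done. Otherwise $w(Z\setminus S)\le k^*/8$, and we trim $Z$ as follows.

Let $d=w(Z)-k^*>0$, and let $N_Z$ denote neighborhoods in the induced graph $\mathcal G[Z]$. The set $Z\setminus N[S]$ has weight $w(Z\setminus S)\in[d,k^*/8]$. Its neighborhood in $\mathcal G[Z]$ lies in $N(S)$.

Apply Lemma 6 to $\mathcal G[Z]$ for each integer $k'\in[d,k^*/8]$, with $\lambda=\beta/k'$. For some $k'$ we obtain a set $Y$ with $0<w(Y)\le2k'$ and

$$c(N_Z(Y))\le\Gamma\beta\,w(Y)/k'\le2\Gamma\beta\min\{1,w(Y)/d\}.$$

Replace $Z$ by $Z\setminus N_Z[Y]$. Its weight falls by $w(Y)\le k^*/4$, and only nodes of $N_Z(Y)$ can join its neighborhood. Repeat until $w(Z)\le k^*$. At that point $w(Z)\ge3k^*/4$, and (10) gives $c(N(Z))=\tilde O(\Gamma\beta)$.

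*$k$-Separation.* Let $S$ be the set of nodes that an optimal solution cuts off from $t$, so $c(N(S))\le\beta$. Give $t$ the weight $2W+1$, where $W$ is the original total weight. Start with the deficit $d=k$.

The current weight of $S$ lies in $[d,W]$. Apply Lemma 6 for each $k'\in[d,W]$, with $\lambda=\beta/k'$. For some $k'$ we obtain $Z$ with $0<w(Z)\le2k'$ and $c(N(Z))\le2\Gamma\beta\min\{1,w(Z)/d\}$. The weight and the cost of $t$ force $t\notin N[Z]$, so $N(Z)$ separates $Z$ from $t$.

Add $N(Z)$ to the solution, lower $d$ by $w(Z)$, and set the weights in $Z$ to zero. Repeat while $d>0$. By (10), the total cost is $\tilde O(\Gamma\beta)$. ∎

**Corollary 1:** Consider an $n$-node hypergraph with hyperedge costs, and let $\delta(S)$ be the cost of the hyperedges cut by $S$. For fixed $\varepsilon>0$, the minimum of $\delta(S)/|S|$ over $1\le|S|\le k$ has a randomized polynomial-time $\tilde O(n^{1/4+\varepsilon})$-approximation. The hidden factors are polylogarithmic in the number of nodes and hyperedges.

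*Proof:* Solve GHNSN on the incidence graph, with the original nodes as terminals of weight 1. A set $S$, together with the hyperedges inside it, has a neighborhood of cost $\delta(S)$. Conversely, if $c(N(Z))$ is finite, then $N(Z)$ contains every hyperedge cut by the terminals of $Z$. ∎

In SSVE a node has both a weight and a finite cost, so one more argument is needed.

**Theorem 3:** For fixed $\varepsilon>0$, SSVE has a randomized polynomial-time $O(n^{1/4+\varepsilon})$-approximation.

*Proof:* Let $S$ be optimal and $\phi=|N(S)|/|S|>0$. Let $\Gamma_0=\tilde O(n^{1/4+\varepsilon})$ bound the ratio of Theorem 2 on the two instances below, each of which has $O(n)$ nodes and total weight $O(n)$. We run three procedures and keep the best output.

*Case I: $\phi\ge1/(2L)$.* Keep the original nodes, with cost 1 and weight 0, and delete all edges. For each $v$, add a terminal $\hat v$ of weight 1 adjacent to the original $N[v]$. Add a terminal of weight $k+1$ adjacent to all original nodes.

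The feasible GHNSN solutions of finite cost are the sets $\{\hat v:v\in S'\}$ with $1\le|S'|\le k$, and their neighborhoods are $N[S']$. So we obtain $S'$ with

$$|N(S')|/|S'|\le\Gamma_0(\phi+1)\le\Gamma_0(2L+1)\phi.$$

*Case II: $\phi\le1/(2\Gamma_0)$.* Keep the original graph, with cost 1 and weight 0 on its nodes. Attach a pendant terminal $\hat v$ of weight 1 to each $v$. The set $S$ with its pendants is feasible, so Theorem 2 gives $Z$ with $0<w(Z)\le k$ and $c(N(Z))\le\Gamma_0\phi\,w(Z)\le w(Z)/2$.

If $v\in Z$, then $\hat v\in Z$, because $\hat v$ has infinite cost. If $\hat v\in Z$, then $v\in N[Z]$. So the set $S'$ of original nodes in $Z$ satisfies $w(Z)/2\le|S'|\le k$. Its neighborhood in the original graph lies in $N(Z)$, so its ratio is at most $2\Gamma_0\phi$.

*Case III: $1/(2\Gamma_0)<\phi<1/(2L)$.* Use the original graph with $c=w=1$. Guess $|S|$ and a power of two $\lambda\in[\phi,2\phi)$. This $\lambda$ is admissible. Lemma 6 gives $Z$ with $0<|Z|\le9|S|/8$ and $|N(Z)|\le2\Gamma\phi|Z|$.

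If $|Z|>|S|$, keep any $|S|$ of its nodes. This adds at most $|S|/8$ neighbors, so the ratio is at most $3\Gamma\phi+1/8\le(3\Gamma+\Gamma_0)\phi$.

Running everything with $\varepsilon/2$ absorbs the logarithmic factors. ∎

*Tightness:* The Hypergraph Dense versus Random conjecture is Conjecture 1.5 in the arXiv version of [2]. We need only the following consequence, which is derived there.

**Fact 2 ([2]):** Under that conjecture, for every $\varepsilon>0$ there is a constant $r$ such that minimum $k$ union on $m$ sets of size $r$ has no polynomial-time $O(m^{1/4-\varepsilon})$-approximation.

**Theorem 4:** Under the same conjecture, none of Problems 1–3 has a polynomial-time $O(n^{1/4-\varepsilon})$-approximation, for any fixed $\varepsilon>0$.

*Proof:* Problem 3 contains minimum $k$ union, with $n=m$. For Problem 2, use the same graph with a root of weight $k+1$.

For SSVE, take the incidence graph of the sets, and join all elements to a new clique of $(r+1)m$ nodes. Then $n=O(m)$. A solution that contains an element or a clique node has at least $rm$ neighbors, and hence ratio at least $r$. It can be replaced by a single set without loss.

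Let OPT be the minimum $k$ union. In both cases, a $\gamma$-approximation finds between 1 and $k$ sets whose union has at most $\gamma\,\mathrm{OPT}/k$ elements per set. Remove these sets, lower $k$, and repeat. By (10), this approximates minimum $k$ union within $\gamma(1+\ln m)$. Now apply Fact 2 with $\varepsilon/2$. ∎

## VI. DIRECTED AND TEMPORAL GRAPHS

Transactions have a direction, and SplitMerge does not apply to directed graphs. Steps 1 and 6 of Boost still give the following.

**Theorem 5:** Directed $k$-Separation with $n\ge2$ terminals of weight 1 has a deterministic polynomial-time $O(n^{1/3}\log n)$-approximation.

*Proof:* Let $T$ be a node set of cost at most $\beta$ that separates a set $H$ of $k$ terminals from $t$. Put $\gamma=2n^{1/3}$ and $\Lambda=\gamma\beta/k$.

To *test* a set $F$ of at most $k$ terminals, check whether they can each send $\Lambda$ units to $t$ simultaneously, with the costs as node capacities. If they cannot, a minimum cut separates some nonempty $F'\subseteq F$ from $t$ at cost less than $\Lambda|F'|$. If they can, all flow from $H$ crosses $T$, so

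$$|F\cap H|\le k/\gamma.\tag{11}$$

Split the terminals into $\lceil n/k\rceil$ parts of size at most $k$, and test each part. If all pass, decompose the flows into paths. For each node $x$ of finite cost, let $\theta^x(i)$ be the flow of terminal $i$ through $x$, divided by $c(x)$. Split every level set of every $\theta^x$ into as few parts of size at most $k$ as possible, and test these parts too.

Suppose that all tests pass. Some part meets $H$, so (11) gives $k\ge\gamma$. Since $\sum_{x\in T}c(x)\theta^x(H)\ge\Lambda k$, some $x\in T$ has $\theta^x(H)\ge\gamma$. The total mass of $\theta^x$ is at most $2n/k$, so $k\le2n/\gamma$.

By (11), each level set $F_\tau$ of $\theta^x$ has $|F_\tau\cap H|\le(k+|F_\tau|)/\gamma$. Integrating over $\tau\in[0,1]$ gives

$$\gamma\le\frac{k+2n/k}{\gamma}\le\frac{4n}{\gamma^2}.$$

This contradicts $\gamma^3=8n$, so some test fails.

Add the cut found by that test to the solution. Stop counting $F'$ as terminals, lower $k$ by $|F'|$, and repeat. By (10), the total cost is at most $\gamma\beta(1+\ln n)$. ∎

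In a temporal graph, each transaction has a time and a cost, and money can follow only paths with nondecreasing times. Suppose that we want the cheapest set of transactions whose removal cuts off $k$ of $n$ flagged accounts from a target account.

Create one node per transaction. Add an arc from $a$ to $b$ if $b$ leaves the account that $a$ enters, and $b$ is not earlier than $a$. Give each flagged account a terminal with arcs to its outgoing transactions. Add arcs to $t$ from all transactions entering the target. Theorem 5 applies to this graph. The reduction does not cover the removal of accounts.

## VII. RELATED WORK

*Related problems:* Minimum $k$ union on $m$ sets was approximated within $O(\sqrt m)$ in [3] and within $O(m^{1/4+\varepsilon})$ in [2]. The latter is the closest work to ours. For SSVE, Louis and Makarychev [4] gave polylogarithmic bicriteria guarantees when $k\ge n/\mathrm{polylog}(n)$, and [2] gave the $\tilde O(\sqrt n)$ bicriteria guarantee for all $k$.

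For edge cuts, size constraints can be handled with logarithmic loss using Räcke's trees [8]. Räcke, Schwartz, and Stotz [9] showed that trees cannot play this role for vertex cuts or hypergraph cuts. The cost of separating a terminal set from a root is submodular, so the general results of Svitkina and Fleischer [10] give $\tilde O(\sqrt n)$ for $k$-Separation with unit weights. We know of no better published ratio for that problem.

*Related techniques:* Steps 6 and 5 of Boost are fractional analogues of the "hair" and "backbone" steps of Bhaskara et al. [5]. Those steps were adapted to minimum $k$ union in [2], which also sets aside high-degree elements, as we do with $Q$. What is new in Section II is the induction on the exponent $u$, together with the learned profiles. These let the argument tolerate routings that change between calls and are only partly inside $T$.

Split is the usual step of expander decomposition. Merge uses the separator replacement idea of [11], [12]. The two-round argument of Theorem 5 resembles the cube-root arguments for Red-Blue Set Cover [13] and for semi-matchings [14].

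## VIII. CONCLUSION

We showed that small sets with cheap neighborhoods can be approximated in arbitrary undirected graphs with the exponent $1/4$ known for bipartite graphs. Under the Hypergraph Dense versus Random conjecture, this settles the approximation exponent of SSVE, GHNSN, and undirected $k$-Separation.

Three limitations remain. The exponent of the running time is $2^{O(1/\varepsilon)}$, so the results are theoretical, and we report no experiments. We do not treat sets of size exactly $k$, as required in bisection problems. Finally, for directed graphs there is still a gap between the exponents $1/4$ and $1/3$.

## REFERENCES

[1] L. Li, H. Verbeek, H. Chen, G. Loukides, R. Gwadera, L. Stougie, and S. P. Pissis, "Heavy nodes in a small neighborhood: Exact and peeling algorithms with applications," *IEEE Trans. Knowl. Data Eng.*, vol. 37, no. 4, pp. 1853–1870, 2025.

[2] E. Chlamtáč, M. Dinitz, and Y. Makarychev, "Minimizing the union: Tight approximations for small set bipartite vertex expansion," in *Proc. SODA*, 2017, pp. 881–899, arXiv:1611.07866.

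[3] E. Chlamtáč, M. Dinitz, C. Konrad, G. Kortsarz, and G. Rabanca, "The densest $k$-subhypergraph problem," *SIAM J. Discrete Math.*, vol. 32, no. 2, pp. 1458–1477, 2018.

[4] A. Louis and Y. Makarychev, "Approximation algorithms for hypergraph small-set expansion and small-set vertex expansion," *Theory Comput.*, vol. 12, 2016.

[5] A. Bhaskara, M. Charikar, E. Chlamtáč, U. Feige, and A. Vijayaraghavan, "Detecting high log-densities: An $O(n^{1/4})$ approximation for densest $k$-subgraph," in *Proc. STOC*, 2010.

[6] U. Feige, M. Hajiaghayi, and J. R. Lee, "Improved approximation algorithms for minimum weight vertex separators," *SIAM J. Comput.*, vol. 38, no. 2, pp. 629–657, 2008.

[7] T. Leighton and S. Rao, "Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms," *J. ACM*, vol. 46, no. 6, pp. 787–832, 1999.

[8] H. Räcke, "Optimal hierarchical decompositions for congestion minimization in networks," in *Proc. STOC*, 2008.

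[9] H. Räcke, R. Schwartz, and R. Stotz, "Trees for vertex cuts, hypergraph cuts and minimum hypergraph bisection," in *Proc. SPAA*, 2018.

[10] Z. Svitkina and L. Fleischer, "Submodular approximation: Sampling-based algorithms and lower bounds," *SIAM J. Comput.*, vol. 40, no. 6, pp. 1715–1737, 2011.

[11] H. Räcke, C. Shah, and H. Täubig, "Computing cut-based hierarchical decompositions in almost linear time," in *Proc. SODA*, 2014.

[12] Y. Long and T. Saranurak, "Near-optimal deterministic vertex-failure connectivity oracles," in *Proc. FOCS*, 2022.

[13] E. Chlamtáč, Y. Makarychev, and A. Vakilian, "Approximating red-blue set cover and minimum monotone satisfying assignment," in *Proc. APPROX*, 2023.

[14] C. Konrad and A. Rosén, "Approximating semi-matchings in streaming and in two-party communication," in *Proc. ICALP*, 2013.
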